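# THE COST OF CERTIFYING LOG-CONCAVE TAIL PROBABILITIES IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Brooks (1998) bounds the probability outside a convex hull using finitely many values of an unnormalized log-concave density on $\mathbb R^n$. We determine how many values any method needs to guarantee, with certainty, that the probability outside a convex region of its own choosing lies between $p-\varepsilon$ and $p$. For fixed $0<2\varepsilon\le p\le 1/2$ and large $n$, the worst-case number lies between $(c_pn^{1/3}/\varepsilon)^n$ and $(Cn^{1/3}/\varepsilon)^n$. The lower bound holds for the normal density, even if all derivatives are observed. The upper bound holds for every log-concave density, uses no derivatives and relies on the recent proof of the Kannan–Lovász–Simonovits conjecture. Methods which bound the masses inside and outside the region separately, as Brooks's do, need $(c_pn/\varepsilon)^{n/2}$ values of the normal density.

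*Key words and phrases.* Convergence diagnostic, log-concavity, lower bounds, random polytope, tail probability.

## 1. Introduction.

The output of a Markov chain Monte Carlo sampler cannot, in general, reveal whether the target has been adequately explored; see Asmussen, Glynn and Thorisson (1992). Log-concavity changes this, since values of the density at a few points restrict its values elsewhere. Extending the envelopes of Gilks and Wild (1992), Brooks (1998) obtains an upper bound $U$ for the mass beyond the convex hull of the sample path and a lower bound $L$ for the mass within it. The sampler is stopped when $U/(U+L)$ is small.

This bound is conservative. In Brooks's five-dimensional normal example with 500 points, a tail probability of 0.05 is bounded by 0.95. Appealing to Elekes (1986), he suggests that the number of points must grow at least exponentially with dimension. We ask how much could be saved by the best choice of points, region and bound.

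A *target* is a log-concave function $f\ge0$ on $\mathbb R^n$ with finite positive integral. We write $\pi_f$ for the corresponding distribution, $P_f(R)=\pi_f(R^c)$ and $\varphi(x)=e^{-|x|^2/2}$.

**DEFINITION 1.** A finite set $S$ *certifies* a closed convex region $R$ for $f$, at level $(p,\varepsilon)$, if
$$p-\varepsilon\le P_g(R)\le p$$
for every target $g$ which equals $f$ on $S$. Let $N(f;p,\varepsilon)$ be the least size of a set which certifies some region.

The right-hand inequality is Brooks's stopping criterion. The left-hand one says that $p$ overstates the tail by at most $\varepsilon$. Throughout, $c$ and $C$ denote positive absolute constants, and $c_p>0$ depends only on $p$.

**THEOREM 1.** *Let $0<2\varepsilon\le p\le1/2$. For all $n\ge n_0(p,\varepsilon)$,*
$$\left(\frac{c_p\,n^{1/3}}{\varepsilon}\right)^n\le N(\varphi;p,\varepsilon)\le\sup_fN(f;p,\varepsilon)\le\left(\frac{C\,n^{1/3}}{\varepsilon}\right)^n .$$

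The closest earlier results concern volumes. Bárány and Füredi (1987) strengthen Elekes's lower bound. Naszódi, Nazarov and Ryabogin (2020) and Arya, da Fonseca and Mount (2024) approximate any convex body within a factor $1+\eta$ by a polytope with $C^n\eta^{-(n-1)/2}$ vertices. Determining a volume within a constant factor in this way takes $n^{n/2}$ points, up to exponential factors. These results do not settle the cost of a probability, in which errors in numerator and denominator may cancel. Theorem 1 shows that they can be made to cancel, and that this lowers the exponent from $n/2$ to $n/3$ and no further.

Our arguments borrow from the theory of Gaussian surface area [Ball (1993); Nazarov (2003)]. In particular, the region used for the upper bound is Nazarov's random polytope, with its faces at distance $n^{1/6}$ instead of $n^{1/4}$. The sensitivity of Gaussian measure to dilation, which we also exploit, is the convex influence of De, Nadimpalli and Servedio (2022); see also Nadimpalli and Pascale (2025).

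Section 2 treats the normal target and Section 3 the general one. Proofs are collected in the Appendix.

## 2. Lower bounds for the normal target.

Let $S$ consist of $N\ge1$ points, chosen in any manner. Say that a target $g$ *matches* $\varphi$ if the two coincide on a neighborhood of $S$. No values or derivatives on $S$ can distinguish them. In this section $R$ is closed and convex, and $P=P_\varphi(R)$.

### 2.1. Bounds of ratio form.

We first record the analogue of the volume lower bounds.

**THEOREM 2.** *Suppose that $U\ge\int_{R^c}g$ and $0\le L\le\int_Rg$ for every matching $g$. Then*
$$(1-P)\,U\ge\exp\left(nN^{-2/n}/400\right)(P-e^{-n})\,L .$$

Hence, for fixed $0<2\varepsilon\le p\le1/2$ and large $n$, we can have $U/(U+L)\le p$ together with $P\ge p-\varepsilon$ only if $N\ge(c_pn/\varepsilon)^{n/2}$. Brooks's bounds have this form, with $S$ comprising the vertices, the interior point and the maximizers of the density over the faces.

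### 2.2. Arbitrary bounds.

The next result makes no assumption about how the evaluations are used.

**THEOREM 3.** *Fix $\beta>0$ and $p_0>0$, and let $n\ge n_0(\beta,p_0)$. If $p_0\le P\le1/2$ and*
$$N\le\left(\frac{n^{1/3}}{900\beta}\right)^n,$$
*then some matching $g$ satisfies $P_g(R)\le12/\beta$ and, when $\beta\le1$,*
$$P_g(R)\le P-\beta P^{3/2}/50 .$$

A valid upper bound computed from $S$ is at least $P$, and takes the same value for $g$ as for $\varphi$. It therefore overstates the tail of $g$.

One might be content with a bound which is accurate for $\varphi$ itself, whatever it does for other targets. Even this takes superexponentially many points.

**THEOREM 4.** *If $0<P\le1/2$ and*
$$N\le\left[\frac1{1200}\left(\frac n{\log(1/P)}\right)^{1/4}\right]^n,$$
*then some matching $g$ satisfies $P_g(R)\ge3/4$.*

Thus, with $A^n$ evaluations of the normal density, a bound valid for all targets cannot fall to $1/2$ until the true tail probability is below $\exp[-n/(1200A)^4]$.

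## 3. A derivative-free method for general targets.

We first approximate the log-density coarsely, and then choose a region whose probability is insensitive to the error.

### 3.1. Bounding the log-density.

One evaluation of $f$ decides whether $(x,t)$ belongs to the convex set
$$E_f=\{(x,t):0\le t\le\log f(x)\}.$$
We approximate this set by using the coverings of Arya, da Fonseca and Mount (2024) adaptively. Below, $|A|$ denotes volume, or cardinality if $A$ is finite, and $B$ is the unit ball.

**LEMMA 1.** *Let $d\ge2$ and $0<\eta<1$. Let $E\subset\mathbb R^d$ be a bounded convex set containing a known full-dimensional polytope $F_0$. There is a deterministic procedure which makes at most*
$$C^d\left[\eta^{-(d-1)/2}+\log(|E|/|F_0|)\right]$$
*membership tests and returns a polytope $F$ and a point $z\in F$ with*
$$F_0\subset F\subset E\subset F^+:=z+(1+\eta)(F-z).$$

### 3.2. Choosing the region.

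The exponent $1/3$ has an informal explanation. With $N$ points, the normal log-density is uncertain by about $\Delta=nN^{-2/n}$. This allows a rescaling by $1\pm\sqrt{\Delta/n}$, or an extra slope $\sqrt\Delta$. For a polytope with many faces at distance $r$, these change the tail probability by about $r^2\sqrt{\Delta/n}$ and $\sqrt\Delta/r$, respectively. The two effects balance at $r=n^{1/6}$, where both are small provided that $\Delta\ll n^{1/3}$.

The following theorem controls all log-concave perturbations at once, for a general target. A distribution is *isotropic* if it has mean zero and identity covariance. We write $\bar\Phi=1-\Phi$ for the standard normal tail.

**THEOREM 5.** *Fix $0<\beta\le1/3$, let $n\ge n_0(\beta)$ and put $\Delta=\beta^2n^{1/3}$. Let $\mu$ be an isotropic log-concave distribution on $\mathbb R^n$ with compact support. Let $\mu_-$ be its image under $x\mapsto(1-\eta_0)x+v$, where $0\le\eta_0\le\Delta/n$ and $v\in\mathbb R^n$. Let $\mathcal C$ be the class of log-concave distributions $\nu$ with*
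$$e^{-\Delta}\mu_-\le\nu\le e^{\Delta}\mu .$$
*Take $r\in[n^{1/6}-1,n^{1/6}]$ and a positive integer $M$ with $\lambda:=M\bar\Phi(r)\le2$. For independent $N(0,I_n/n)$ vectors $u_1,\dots,u_M$, define*
$$K_r=\{x:u_j\cdot x\le r\text{ for all }j\}.$$
*Then, with probability at least $3/4$, every $\nu\in\mathcal C$ satisfies $|\nu(K_r)-e^{-\lambda}|\le C\beta$.*

### 3.3. The algorithm.

A *starting simplex* is a nondegenerate simplex $\Sigma$ at whose vertices $f\ge e^{-2n}\sup f$. Put $\beta=c\varepsilon$ for a sufficiently small $c$, and let $\Delta=\beta^2n^{1/3}$ and $\eta=\Delta/(8n)$.

**Algorithm 1.** *Certifying a convex hull.*

STEP 1. Evaluate $f$ at the vertices of $\Sigma$, and rescale $f$ so that the smallest of these values is $e^{4n}$.

STEP 2. Apply Lemma 1 to $E_f$, with $F_0=\Sigma\times[0,1]$.

STEP 3. Let $\mu$ be the $x$-marginal of the distribution on $F^+$ with density proportional to $e^t$. Choose affine coordinates in which $\mu$ is isotropic.

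STEP 4. Take $r=n^{1/6}$ and $M=\lfloor-\log(1-p+\varepsilon/2)/\bar\Phi(r)\rfloor$. Return an inscribed polytope $R$ approximating a suitable realization of $K_r\cap2\sqrt nB$.

The choices in Step 4 are specified in the Appendix and need no further evaluations.

**THEOREM 6.** *Let $0<2\varepsilon\le p\le1/2$ and $n\ge n_0(p,\varepsilon)$. For every target $f$ and starting simplex $\Sigma$, Algorithm 1 evaluates $f$ at no more than*
$$(Cn^{1/3}/\varepsilon)^n+C^n\log[1/\pi_f(\Sigma)]$$
*points. These points certify $R$ at level $(p,\varepsilon)$, and $R$ has at most $(Cn^{1/3}/\varepsilon)^n$ vertices.*

## 4. Discussion.

Brooks's bound can be improved by a factor of $n^{n/6}$ in the number of evaluations, up to exponential factors, and no method with guaranteed accuracy gains more. The improvement uses the freedom to choose the region and the evaluation points. We do not claim it for the hull of an arbitrary sample path, whereas the lower bounds do cover such hulls. The method is a theoretical benchmark: we count only evaluations, and $n_0$ is very large.

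Our results concern guarantees which hold with certainty for a specified set. They do not restrict Monte Carlo estimates, which may fail with small probability, or regions defined implicitly as level sets of the target, such as those of Pereyra (2017).

One question remains open. Suppose we require only the inequality $P_g(R)\le p$ of Definition 1, for the normal target and a region with $P_\varphi(R)\ge p/2$. Theorems 4 and 1 place the cost between $n^{n/4}$ and $n^{n/3}$, up to exponential factors. We have not determined the exponent for this weaker task.

## APPENDIX

**Results used.** Write $\gamma$ for the standard normal distribution and $d(x,A)$ for Euclidean distance. Marginals and convolutions of log-concave functions are log-concave [Prékopa (1973)]. We also use the following.

(F1) Gaussian isoperimetry [Borell (1975)]: $\Phi^{-1}(\gamma(A+\rho B))\ge\Phi^{-1}(\gamma(A))+\rho$.

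(F2) The Maurey–Pisier inequality [Pisier (1986)]: if $\psi$ is locally Lipschitz and $\int\psi\,d\gamma=0$, then $\int e^{\psi}d\gamma\le\int e^{\pi^2|\nabla\psi|^2/8}d\gamma$.

(F3) The Kannan–Lovász–Simonovits inequality [Bizeul, Klartag and Lehec (2026), Theorem 1.1, building on work of Song and Zhang]: for log-concave $\nu$ and locally Lipschitz $\psi\in L^2(\nu)$,
$$\operatorname{Var}_\nu\psi\le C\|\operatorname{Cov}\nu\|_{\rm op}\int|\nabla\psi|^2d\nu .$$
By Gromov and Milman (1983), it follows that $\nu(|\psi-\int\psi\,d\nu|>s)\le2e^{-cs}$ when $\nu$ is isotropic and $\psi$ is 1-Lipschitz. Only our upper bounds use (F3).

(F4) If a convex body $F\subset\mathbb R^d$ has centroid $0$, then $|F|\le2^d|F\cap-F|$ [Milman and Pajor (2000)]. Moreover, for $0<\eta<1/2$, some polytope with at most $C^d\eta^{-(d-1)/2}$ vertices lies between $(1-\eta)F$ and $F$ [Naszódi, Nazarov and Ryabogin (2020)].

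(F5) Suppose that a convex body $F\subset\mathbb R^d$ and its polar satisfy $|F||F^\circ|\le4^d|B|^2$, and let $0<\theta\le1$. Then $F$ is covered by at most $C^d\theta^{-(d-1)/2}$ convex bodies $x_i+Q_i$, with $Q_i=-Q_i$ and $x_i+2Q_i\subset(1+\theta)F$ [Arya, da Fonseca and Mount (2024), Theorem 1].

### Proofs of the lower bounds.

Put $V(x)=|x|^2/2$. Given $\Delta>0$, define
$$V_S(x)=\max\Big\{V(x)-\Delta,\ \sup_{d(z,S)\le\sqrt\Delta}\big[V(x)-\tfrac12|x-z|^2\big]\Big\}.$$
The bracket is affine in $x$, so $V_S$ is convex. It equals $V$ within distance $\sqrt\Delta$ of $S$, and equals $V-\Delta$ outside $D=\{x:d(x,S)<4\sqrt\Delta\}$. A ball of radius $\rho$ has normal measure at most $(\rho^2/2)^{n/2}/\Gamma(n/2+1)\le(e\rho^2/n)^{n/2}$. Since $16e/400<e^{-2}$,
$$\gamma(D)\le e^{-n}\qquad\text{whenever }N\le[n/(400\Delta)]^{n/2}.\tag{1}$$

**PROOF OF THEOREM 2.** Take $\Delta=nN^{-2/n}/400$. By (1), the matching target $e^{-V_S}$ gives $U\ge(2\pi)^{n/2}e^\Delta(P-e^{-n})$. The target $\varphi$ gives $L\le(2\pi)^{n/2}(1-P)$. □

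The next lemma alters a perturbation of $\varphi$ so that it cannot be seen on $S$.

**LEMMA A.1.** *Let $W=V+\psi$ be finite and convex, with $|\nabla\psi(x)|\le b(1+|x|/\sqrt n)$ almost everywhere, where $b\ge1$. If $1\le N\le[\sqrt n/(300b)]^n$, then some matching $g$ has $\pi_g$ within $e^{-b^2}$ of $\pi_{e^{-W}}$ in total variation.*

**PROOF.** We may assume that $\int\psi\,d\gamma=0$. Put $\Delta=200b^2$, so that (1) applies and $\Delta\le n/400$. By (F2), for $|s|\le5$,
$$\int e^{s\psi}d\gamma\le\int e^{62b^2(1+|x|^2/n)}d\gamma\le e^{186b^2}\le e^\Delta.\tag{2}$$
Let $G$ be the set of $y\notin D$ at which $\psi$ is differentiable, $|\psi(y)|\le\Delta$ and $|\nabla\psi(y)|^2\le\Delta$. The last condition holds almost everywhere on $3\sqrt nB$. Hence
$$\gamma(G^c)\le e^{-n}+2e^{-4\Delta}+e^{-2n}\le4e^{-4\Delta}.$$

Let $l_y$ be the tangent to $W$ at $y\in G$. If $d(x,S)\le\sqrt\Delta$, then $|x-y|\ge3\sqrt\Delta$, and so
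$$l_y(x)-V(x)\le\Delta+\sqrt\Delta\,|x-y|-\tfrac12|x-y|^2<0.$$
Thus the convex function $\widetilde W=\max\{V_S,\sup_{y\in G}l_y\}$ equals $V$ near $S$. It also equals $W$ on $G$, and is at least $V-\Delta$ everywhere. By (2) and the Cauchy–Schwarz inequality,
$$\int|e^{V-\widetilde W}-e^{-\psi}|\,d\gamma\le\int_{G^c}(e^\Delta+e^{-\psi})\,d\gamma\le4e^{-3\Delta}+2e^{-3\Delta/2}.$$
Since $\int e^{-\psi}d\gamma\ge1$, the target $g=e^{-\widetilde W}$ has the required property. □

The next proof follows Nazarov's (2003) method of integrating along outward normals.

**LEMMA A.2.** *If $R$ is closed and convex, $0\in R$, $\rho>0$ and $0<\tau\le1$, then*
$$\gamma\big((R+\rho B)\setminus(1+\tau)R\big)\le e\rho(1+2\rho/\tau).$$

**PROOF.** Call this set $A$. Write $x\in A$ as $y+s\theta$, where $y$ is the nearest point of $(1+\tau)R$, $s>0$ and $|\theta|=1$. Let $a=\sup_{z\in R}z\cdot\theta\ge0$. Then $y\cdot\theta=(1+\tau)a$ and $x\cdot\theta\le a+\rho$, so $\tau a+s\le\rho$. In particular, $s\le\rho$ and $y\cdot\theta\le2\rho/\tau$.

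Put $\Lambda=1/[\rho(1+2\rho/\tau)]$. We may assume that $\Lambda\ge1$. The map $T(x)=y+\Lambda s\theta$ is the gradient of $V+(\Lambda-1)d(\cdot,(1+\tau)R)^2/2$, and is therefore Lipschitz and injective. Almost everywhere on $A$, its derivative is at least the identity and has eigenvalue $\Lambda$ along $\theta$. Also,
$$V(Tx)-V(x)\le\Lambda\rho\cdot2\rho/\tau+(\Lambda\rho)^2/2\le1.$$
Hence $1\ge\gamma(TA)\ge\Lambda e^{-1}\gamma(A)$. □

**PROOF OF THEOREM 3.** Since $P\le1/2$, we have $0\in R$. Take $\tau=\beta n^{-1/3}$, $\ell=\beta n^{1/6}$ and
$$W(x)=V((1+\tau)x)+\ell\,d((1+\tau)x,R).$$
Lemma A.1 applies with $b=3\ell$. After a change of variable, it gives a matching $g$ with
$$P_g(R)\le\frac T{T+1-P}+o(1),\qquad T=\int_{[(1+\tau)R]^c}e^{-\ell d(x,R)}\,d\gamma.\tag{3}$$
Lemma A.2 with $\rho=n^{-1/6}$ yields $T\le2e/\beta+e^{-\beta}+o(1)$. As $e^{-\beta}\le1/(e\beta)$, we obtain $P_g(R)\le2T+o(1)\le12/\beta$ for large $n$.

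Now let $\beta\le1$. Put $\kappa=\sqrt{P/30}$, $\rho=\kappa n^{-1/6}$ and $R'=(1+n^{-1/3})R$. For large $n$, Lemma A.2 gives $\gamma(R+\rho B)\le\gamma(R')+P/4$.

If $\gamma(R')\ge1-3P/4$, then log-concavity of $s\mapsto\gamma(sR)$ gives
$$\gamma((1+\tau)R)\ge(1-P)(1+P/4)^\beta\ge1-P+\beta P/10.$$
Otherwise, mass at least $P/2$ lies outside $R+\rho B$, so that $T\le P-(1-e^{-\beta\kappa})P/2$.

In both cases $T\le P-\beta\kappa P/4$. By (3), $P_g(R)\le P-\beta\kappa P/8+o(1)$, and $8\sqrt{30}<50$. □

**PROOF OF THEOREM 4.** Put $w=\log(1/P)$ and $b=4(nw)^{1/4}\ge2$. The hypothesis on $N$ is then that of Lemma A.1. Let $\rho$ be the distance from $0\in R$ to the boundary of $R$.

If $\rho\le b-1$, then $R\subset\{\theta\cdot x\le b-1\}$ for some unit vector $\theta$. Take $W(x)=V(x)-b\,\theta\cdot x$, under which $R^c$ has probability at least $\Phi(1)$.

Otherwise $\rho>b/2$. Take $\tau=b/(2\sqrt n)$ and $W=(1-\tau)^2V$, under which $R$ has probability $\gamma((1-\tau)R)$. Since $(1-\tau)R+\tau\rho B\subset R$, (F1) gives
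$$\Phi^{-1}\big(\gamma((1-\tau)R)\big)\le\sqrt{2w}-4\sqrt w<-1.$$
Lemma A.1 applies in either case, and $\Phi(1)-e^{-b^2}>3/4$. □

### Proof of Theorem 5.

We adopt the notation of the theorem, take $n$ large and assume that $\mathcal C$ is nonempty, so that $\mu_-\le e^{2\Delta}\mu$. The normal hazard $\chi=-(\log\bar\Phi)'$ satisfies $0\le\chi'\le1$, and $s\le\chi(s)\le s+1$ for $s\ge0$. Put
$$\xi(x)=n^{1/3}\big||x|^2/n-1\big|.$$
If $\xi(x)$ is at most a fixed constant and $t\in[r-1,r]$, then
$$\mathbb P(u_j\cdot x>t)=\bar\Phi(t\sqrt n/|x|)\in\big[e^{-2\xi(x)}\bar\Phi(t),\,e^{2\xi(x)}\bar\Phi(t)\big].\tag{4}$$

We need three lemmas. The first shows that the perturbations barely change the radius. Its estimate (5) is the usual bound on third moments by the Poincaré constant, as in Klartag (2023), applied to a nonlinear tilt.

**LEMMA A.3.** *If $\nu\in\mathcal C$ or $\nu=\mu_-$, then $\int\xi\,d\nu\le C\beta$.*

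**PROOF.** In both cases $e^{-2\Delta}\mu_-\le\nu\le e^{2\Delta}\mu$. Choose a unit vector $v_0$ with $v\in\mathbb Rv_0$. Project $\mu$, $\nu$ and $\mu_-$ onto $v_0^\perp$ and convolve with the standard normal there, obtaining $\sigma_0$, $\sigma_1$ and $\sigma_-$. Then $\mathrm{KL}(\sigma_1\|\sigma_0)\le2\Delta$. By joint convexity of the Kullback–Leibler divergence,
$$\mathrm{KL}(\sigma_0\|\sigma_1)\le2\Delta+\mathrm{KL}(\sigma_0\|\sigma_-)\le2\Delta+\eta_0^2n/2\le3\Delta.$$

Let $\psi=\log(d\sigma_1/d\sigma_0)$. It grows at most linearly, by compactness of the supports, which justifies the differentiations below. The distributions $\sigma_s\propto e^{s\psi}\sigma_0$, $0\le s\le1$, are log-concave, and
$$\int_0^1\operatorname{Var}_{\sigma_s}\psi\,ds=\int\psi\,d\sigma_1-\int\psi\,d\sigma_0\le5\Delta.$$
Let $X\sim\sigma_s$ have covariance $A_s$, and put $Y=A_s^{-1/2}(X-\mathbb EX)$. For symmetric $Q$, (F3) gives
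$$\operatorname{tr}\big(QA_s^{-1/2}\dot A_sA_s^{-1/2}\big)=\operatorname{Cov}(Y\cdot QY,\psi(X))\le C\|Q\|_{\rm HS}(\operatorname{Var}_{\sigma_s}\psi)^{1/2}.\tag{5}$$
Every smooth path of positive definite matrices satisfies
$$\big\|\log(A_0^{-1/2}A_1A_0^{-1/2})\big\|_{\rm HS}\le\int_0^1\big\|A_s^{-1/2}\dot A_sA_s^{-1/2}\big\|_{\rm HS}\,ds$$
[Bhatia (2007), Theorem 6.1.6]. Hence the eigenvalues $a_i$ of the covariance of the projection of $\nu$ satisfy $\sum_i\log^2[(1+a_i)/2]\le C\Delta$. At most $C\Delta$ of them exceed 3, and the rest satisfy $\sum(a_i-1)^2\le C\Delta$.

Write $x=x'+x''$, where $x'$ is the orthogonal projection onto the span of $v_0$, the mean of $\nu$ and the eigenvectors with $a_i>3$. This span has dimension at most $C\Delta$. Under $\nu$, the vector $x''$ is centered, its covariance has norm at most 3, and $|\mathbb E|x''|^2-n|\le C\sqrt{n\Delta}$. By (F3), $\operatorname{Var}_\nu|x''|^2\le Cn$.

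Applying (F3) to $\mu$ gives $\nu(|x'|>C\sqrt\Delta+s)\le2e^{2\Delta-cs}$, so that $\int|x'|^2d\nu\le C\Delta^2$. Altogether,
$$\int\big||x|^2-n\big|\,d\nu\le C(\sqrt{n\Delta}+\Delta^2)\le C\beta n^{2/3}.\qquad\square$$

**LEMMA A.4.** *Let $\sigma\le e^{3\Delta}\mu$ be a fixed distribution and let $1\le k\le\log^6n$. Put $\Gamma_u(s)=\sigma\{x:\min_{j\le k}u_j\cdot x>s\}$. With probability at least $1-e^{-kr^2}$,*
$$e^{-\Delta}\le\Gamma_u(s)/\bar\Phi(s)^k\le e^\Delta\qquad\text{for all }s\in[r/2,2r].$$

**PROOF.** Put $w=4kr^2$ and $\delta=\log^{10}n$. By (F3), the set $\{||x|-\sqrt n|>Cw\}$ has $\sigma$-measure at most $e^{-w}$, as does $\{|\theta\cdot x|>Cw\}$ for each unit vector $\theta$.

The mean of $\Gamma_u(s)$ is $\bar\Gamma(s)=\int\bar\Phi(s\sqrt n/|x|)^kd\sigma$. Since $rw/\sqrt n=o(\delta)$,
$$\tfrac12\bar\Phi(s+\delta)^k\le\bar\Gamma(s)\le\bar\Phi(s-\delta)^k+e^{-w},\qquad0\le s\le3r.\tag{6}$$

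By (F1), any two events of probability at least $e^{-w}$ contain configurations $u$ and $u'$, respectively, with $\max_j|u_j-u_j'|\le C\sqrt{w/n}$. Since $w^{3/2}/\sqrt n=o(\delta)$, such a pair satisfies $\Gamma_u(s+\delta)\le\Gamma_{u'}(s)+ke^{-w}$ for all $s$, and likewise with $u$ and $u'$ exchanged.

The event $\{\Gamma_u(s+\delta)\ge\bar\Gamma(s+\delta)-e^{-w}\}$ has probability at least $e^{-w}$, because $0\le\Gamma_u\le1$. The event $\{\Gamma_u(s-\delta)\le2\bar\Gamma(s-\delta)\}$ has probability at least $1/2$. Therefore, for each $s$, with probability at least $1-2e^{-w}$,
$$\bar\Gamma(s+\delta)-(k+1)e^{-w}\le\Gamma_u(s)\le2\bar\Gamma(s-\delta)+ke^{-w}.$$

For $s\in[r/2-1,2r+1]$ we have $\bar\Phi(s+2\delta)\ge e^{-3r^2}$, so that, by (6), these inequalities imply
$$\tfrac14\bar\Phi(s+2\delta)^k\le\Gamma_u(s)\le3\bar\Phi(s-2\delta)^k.$$
Take a union bound over the integers in this interval and use monotonicity in $s$. The resulting error in $\log\Gamma_u(s)$ is $O(kr\delta)=o(\Delta)$. □

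The error factor $e^\Delta$ is large, but log-concavity converts it into a useful bound on slopes. We use the convention $0^0=1$.

**LEMMA A.5.** *Let $r-1\le t<t'\le r$, with $\bar\Phi(t)=e\bar\Phi(t')$. Fix $I\subset\{1,\dots,M\}$ with $|I|\bar\Phi(t)\le\log^5n$, and fix $a\in[\log^{-4}n,1]$. Put $Y_s(x)=|\{j\in I:u_j\cdot x>s\}|$. On an event of probability at least $1-1/n$, every $\nu\in\mathcal C$ satisfies*
$$\left|\int(1-a)^{Y_{t'}}d\nu-\int(1-a/e)^{Y_t}d\nu\right|\le12\beta\sqrt a+1/n.$$

**PROOF.** *The event.* Let $A=\{Y_t=0\}$. By Lemma A.3, $\xi\le C$ on a set of $\mu_-$-measure at least $1/2$. Hence (4) gives $\mathbb E\mu_-(A)\ge\frac12e^{-C\log^5n}$.

If $|x+y|^2\le3n$, then
$$\operatorname{Cov}(1_A(x),1_A(y))\le M\,\mathbb P(u_1\cdot x>t,\ u_1\cdot y>t)\le Me^{-2t^2/3}.$$
By (F3), the remaining pairs have $\mu_-\otimes\mu_-$-measure at most $2e^{4\Delta-c\sqrt n}$. Since $M\le e^{0.51r^2}$, we have $\operatorname{Var}\mu_-(A)\le e^{-r^2/10}$. Chebyshev's inequality shows that $\mu_-(A)\ge e^{-\Delta}$ with probability at least $1-1/(2n)$.

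For $J\subset I$ with $1\le k=|J|\le\log^6n$, let
$$A_J=\{x:u_j\cdot x\le t\text{ for all }j\in I\setminus J\}\supset A.$$
Condition on the $u_j$ with $j\notin J$. Apply Lemma A.4 to the vectors indexed by $J$, first with $\sigma=\mu$ and then, if $\mu_-(A_J)\ge e^{-\Delta}$, with $\sigma=\mu_-(\cdot\mid A_J)$. The total failure probability is at most $\sum_{k\ge1}2M^ke^{-kr^2}\le1/(2n)$. From now on we assume that none of these failures occurs, and that the $u_j$ are pairwise linearly independent.

*The slopes.* Fix $\nu\in\mathcal C$ and $s\in[t,t']$, and define
$$G_J(y)=\nu\{x:u_j\cdot x>y\text{ for }j\in J,\ \ u_j\cdot x\le s\text{ for }j\in I\setminus J\}.$$
This function is log-concave, and $e^{-3\Delta}\le G_J/\bar\Phi^k\le e^{2\Delta}$ on $[r/2,2r]$. Take $b=\sqrt{\Delta/k}$, so that $s\pm b$ lie in this interval. The right derivative of $\log G_J$ at $s$ lies between the slopes of the chords to $s+b$ and $s-b$. Since $0\le\chi'\le1$,
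$$\big|(\log G_J)'(s+)+k\chi(s)\big|\le kb/2+5\Delta/b\le6\sqrt{k\Delta}.\tag{7}$$

Let $p_k(s)=\nu(Y_s=k)=\sum_{|J|=k}G_J(s)$ and $Q_k(s)=\nu(Y_s\ge k)$. Marginals of $\nu$ have bounded densities. Thus $Q_k$ is Lipschitz, and the $\nu$-probability that two of the $u_j\cdot x$ lie in $(s,s+\delta]$ is $O(\delta^2)$ as $\delta\downarrow0$. Off that event, $Y_s\ge k>Y_{s+\delta}$ holds exactly when $Y_s=k>Y_{s+\delta}$. Consequently $Q_k'(s)=\sum_{|J|=k}G_J'(s+)$ for almost every $s$, and (7) gives
$$|Q_k'+k\chi p_k|\le6\sqrt{k\Delta}\,p_k,\qquad 1\le k\le\log^6n.\tag{8}$$

*The interpolation.* Let $\alpha(s)=a\bar\Phi(t')/\bar\Phi(s)$, which increases from $a/e$ to $a$ and satisfies $\alpha'=\chi\alpha$. Put
$$H(s)=\int(1-\alpha)^{Y_s}d\nu=1-\sum_{k\ge1}\alpha(1-\alpha)^{k-1}Q_k(s).$$
Then, almost everywhere,
$$H'=-\sum_{k\ge1}\alpha(1-\alpha)^{k-1}(Q_k'+k\chi p_k).$$
Since $k\alpha(1-\alpha)^{k-1}\le1$, we have $\sqrt k\,\alpha(1-\alpha)^{k-1}\le\sqrt a$. Also $\int_t^{t'}\chi=1$, so that $t'-t\le2n^{-1/6}$. By (8), the terms with $k\le\log^6n$ contribute at most $12\beta\sqrt a$ to $|H(t')-H(t)|$.

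For the other terms, use $\int|Q_k'|\le1$ and $\int k\chi p_k\le k$. Their contribution is at most
$$\sum_{k>\log^6n}(k+1)e^{-(k-1)a/e}\le1/n.\qquad\square$$

**PROOF OF THEOREM 5.** Let $m=\lceil\log n\rceil$. For $0\le i\le m$, define $t_i\in[r-1,r]$ by $\bar\Phi(t_i)=e^i\bar\Phi(r)$, and put
$$Z_i(x)=|\{j\le M:u_j\cdot x>t_i\}|,\qquad H_i=\int(1-e^{-i})^{Z_i}d\nu.$$
Then $H_0=\nu(K_r)$. We estimate $H_m$, and then the differences $H_i-H_{i+1}$.

If $\xi(x)\le1$, then by (4) the binomial variable $Z_m(x)$ satisfies $|e^{-m}\mathbb EZ_m(x)-\lambda|\le C\xi(x)$. By Bernstein's inequality, it differs from its mean by more than $\beta e^m$ with probability at most $2e^{-c\beta^2n}$. By Markov's inequality, with probability tending to one, the set of such exceptional $x$ has $\mu$-measure at most $e^{-\sqrt n}$. Its $\nu$-measure is then at most $e^{\Delta-\sqrt n}$ for every $\nu\in\mathcal C$.

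Off this set,
$$|(1-e^{-m})^{Z_m(x)}-e^{-\lambda}|\le C(\xi(x)+\beta),$$
the inequality being trivial when $\xi(x)>1$. Lemma A.3 now gives $|H_m-e^{-\lambda}|\le C\beta$ throughout $\mathcal C$.

For $i<m$, put $a_i=\max(e^{-i},\log^{-4}n)$. Form a random set $I$ by retaining each index independently with probability $e^{-i}/a_i$. For every $u$ and $\nu$,
$$H_i=\mathbb E_I\int(1-a_i)^{Y_{t_i}}d\nu,\qquad H_{i+1}=\mathbb E_I\int(1-a_i/e)^{Y_{t_{i+1}}}d\nu.$$
The variable $|I|\bar\Phi(t_{i+1})$ has mean $e\lambda/a_i\le2e\log^4n$, and variance at most $\bar\Phi(t_{i+1})$ times this mean. It therefore exceeds $\log^5n$ with probability at most $1/n$.

Let $\zeta_i(u)$ be the conditional probability, given $u$, that this happens or that the event of Lemma A.5 fails. It does not depend on $\nu$, and $\mathbb E\zeta_i\le2/n$. For all $\nu\in\mathcal C$,
$$|H_i-H_{i+1}|\le12\beta\sqrt{a_i}+1/n+\zeta_i(u).$$
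Finally, $\sum_i\sqrt{a_i}\le3$, and $\sum_i\zeta_i\le\beta$ with probability tending to one. Summing over $i$ completes the proof. □

### Proofs for the algorithm.

For a convex set $A$ with $0$ in its interior, write $\|x\|_A=\inf\{s>0:x\in sA\}$.

**PROOF OF LEMMA 1.** We first achieve a factor of 2, starting from $F=F_0$. Place the origin at the centroid of $F$ and let $Q=F\cap-F$. By (F4) and a volume comparison, $\partial F$ has a $1/6$-net in the norm $\|\cdot\|_Q$ with at most $26^d$ points. Test $3y/2$ for each net point $y$.

If none of these lies in $E$, then $\|x\|_E\ge2/3-1/6=1/2$ on $\partial F$, so $E\subset2F$. If $3y/2\in E$, replace $F$ by its convex hull with this point and repeat. The new hull contains $21y/16+Q/8$, which is disjoint from the old one, so the volume grows by a factor of at least $1+16^{-d}$. There are thus at most $1+2\cdot16^d\log(|E|/|F_0|)$ rounds.

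Now fix the origin and the last $Q$. Every later polytope $F$ contains $Q$ and has volume at most $4^d|Q|$. By the Blaschke–Santaló inequality $|Q||Q^\circ|\le|B|^2$, it satisfies the hypothesis of (F5).

Suppose that $F\subset E\subset(1+\theta)F$, with $\theta\le1$, and take the covering in (F5). Let $A$ be any convex set between $F$ and $(1+\theta)F$. For $y\in\partial F\cap(x_i+Q_i)$ and $w\in Q_i$, we have $\|y\|_A\ge1-\theta$ and $\|y+w\|_A\le1+\theta$. By convexity,
$$\|y+w/20\|_A\le\|y\|_A+\theta/10.\tag{9}$$

In each set $\partial F\cap(x_i+Q_i)$, choose a $1/20$-net for $\|\cdot\|_{Q_i}$ with at most $41^d$ points. For each net point $y$, test $(1+j\theta/20)y$ for $j=1,\dots,20$. Let $F'$ be the convex hull of $F$ and the points found to lie in $E$. Then $\|y\|_{F'}\le\|y\|_E+\theta/20$ at net points. Applying (9) to $F'$ and to $E$ gives
$$\|x\|_{F'}\le\|x\|_E+\theta/4\le(1+\theta/2)\|x\|_E,\qquad x\in\partial F.$$
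Hence $E\subset(1+\theta/2)F'$, at a cost of $C^d\theta^{-(d-1)/2}$ tests. Repeat until $\theta\le\eta$, and sum the geometric series. □

**PROOF OF THEOREM 6.** After Step 1, $\sup f\le e^{6n}$. Thus
$$|E_f|\le\int f\le e^{6n}|\Sigma|/\pi_f(\Sigma),$$
and Lemma 1, with $d=n+1$, gives the stated number of evaluations.

Let $g$ be any target which equals $f$ at the evaluated points, rescaled by the same constant. Then $E_g$ is bounded and convex, contains $F_0$ and gives the same answers to all the tests. Therefore $F\subset E_g\subset F^+$.

Let $\nu$ be the $x$-marginal of the distribution on $E_g$ with density proportional to $e^t$. [This is the exponential lifting used for sampling by Kook and Vempala (2025).] Then $\nu$ is log-concave, with density proportional to $(g-1)_+$. If $x_0$ is a vertex of $\Sigma$, then
$$g((x+x_0)/2)\ge e^{2n}\sqrt{g(x)}\ge e^{2n}\min\{g(x),1\}.$$
Integrating gives $\int\min(g,1)\le2^ne^{-2n}\int g$. Hence $\nu$ is within $e^{-n}$ of $\pi_g$ in total variation.

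The dilation $\omega$ about $z$ which takes $F$ to $F^+$ changes heights by at most $6n\eta$, and has Jacobian at most $e^{2n\eta}$. Therefore
$$\int_Fe^t\le\int_{E_g}e^t\le\int_{F^+}e^t\le e^\Delta\int_Fe^t,$$
which gives $\nu\le e^\Delta\mu$. Likewise, the image under $\omega^{-1}$ of the distribution on $F^+$ is supported on $F$, with density at most $e^{\Delta+t}/\int_{E_g}e^t$. Its $x$-marginal $\mu_-$ thus satisfies $\mu_-\le e^\Delta\nu$. We conclude that $\nu\in\mathcal C$, with $\eta_0=\eta/(1+\eta)$. The class $\mathcal C$ depends only on $F$ and $z$.

Put $r'=r-\beta/r$, so that $\lambda\le M\bar\Phi(r')\le\lambda e^{2\beta}\le2$. With positive probability, the conclusion of Theorem 5 holds at both $r$ and $r'$, and $|u_j|\le2$ for all $j$. In Step 4 we fix such a realization.

The body $R_1=K_r\cap2\sqrt nB$ contains $(r/2)B$, so its centroid $y$ satisfies $-y\in4n^{1/3}R_1$. By (F4), we may choose a polytope $R$ with at most $C^n\eta^{-(n-1)/2}$ vertices such that
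$$R_1\supset R\supset(1-\eta)R_1+\eta y\supset(1-5\eta n^{1/3})R_1\supset K_{r'}\cap\tfrac32\sqrt nB.$$
By (F3), $\nu(|x|>\frac32\sqrt n)\le2e^{\Delta-c\sqrt n}$. Consequently,
$$|P_g(R)-(p-\varepsilon/2)|\le C\beta+o(1)\le\varepsilon/2$$
for large $n$, provided that the constant in $\beta=c\varepsilon$ is small enough. □

**PROOF OF THEOREM 1.** For the upper bound, let $A=\{f\ge e^{-2n}\sup f\}$ and choose $x_0$ with $f(x_0)\ge\frac14\sup f$. For $x\notin A$, we have $f((x+x_0)/2)\ge\frac12e^nf(x)$, so that $\pi_f(A^c)\le2(2/e)^n\le1/2$.

A convex body lies within the dilation, by a factor $n+2$, of its largest inscribed simplex. Hence $A$ contains a simplex $\Sigma$ with $|\Sigma|\ge\frac12(n+2)^{-n}|A|$. This is a starting simplex with $\pi_f(\Sigma)\ge(Cn)^{-n}$, and Theorem 6 applies.

For the lower bound, suppose that $S$ certifies $R$ for $\varphi$. Then $p/2\le P\le p$. Put $\beta_1=100\varepsilon(2/p)^{3/2}$, and take $\beta=\beta_1$ if $\beta_1\le1$ and $\beta=25/p$ otherwise. If $|S|\le[n^{1/3}/(900\beta)]^n$, then Theorem 3 supplies a matching $g$ with $P_g(R)<p-\varepsilon$, a contradiction. In both cases $\beta\le25\beta_1/p$, which gives the result. □
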